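# Neyman-Pearson classification: unanimous votes and the total sample size requirement

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neyman-Pearson (NP) umbrella algorithm keeps the type I error below $\alpha$ with probability $1-\delta$, for any base algorithm and any distribution, if $n_*\approx\log(1/\delta)/\alpha$ class 0 observations are left out of training. A base algorithm that trains on $m$ class 0 observations thus calls for $m+n_*$ in total. We show that these two requirements need not be added. We run the umbrella algorithm on several splits and predict class 1 only when all splits agree. This vote satisfies finite-sample, assumption-free bounds on the violation rate that are governed by the whole class 0 sample. For small $\alpha$, a total of $(1+\gamma)\max(m,n_*)$ observations suffices, and the type II error grows by a factor that depends only on $\delta$ and $\gamma$. We determine the worst-case violation rate of the vote up to a factor of order $\log(1/\delta)$. We also prove that its price in type II error has the best exponent among all valid classifiers, except in an explicit intermediate range of sample sizes. In a high-dimensional linear discriminant analysis (LDA) model, the vote attains the exact sample size threshold for consistency, which can be half the threshold for a single split.

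## 1. Introduction

In rare disease diagnosis and similar problems, misclassifying a class 0 observation (a type I error) is far worse than the opposite mistake. The NP paradigm (Cannon et al., 2002; Scott and Nowak, 2005) therefore bounds the type I error by a level $\alpha$ and minimizes the type II error. The umbrella algorithm of Tong, Feng and Li (2018) meets this bound with probability $1-\delta$ without distributional assumptions. It trains a scoring function on part of the class 0 sample and thresholds at an order statistic of the remaining scores. The left-out part must contain at least
$$
n_*=\lceil \log\delta/\log(1-\alpha)\rceil
$$
observations, the sample size of the tolerance limit of Wilks (1941).

Tong, Xia, Wang and Feng (2020) singled out this requirement as an obstacle when class 0 is scarce. They removed it under the LDA model, and they studied how to divide the class 0 sample between training and thresholding. Without a model, the two tasks compete for observations. Their lung cancer example has 31 class 0 subjects, so at $\alpha=\delta=0.1$ only 9 are available for training. We ask: *must the training requirement and the thresholding requirement be added, or can the same observations meet both?*

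Existing NP classifiers that avoid the split have asymptotic guarantees, under the LDA model (Wang et al., 2024) or for linear rules under smoothness conditions (Huang, 2026). Votes over multiple splits were proposed by Tong, Feng and Li (2018) to reduce variability. Their analogues for prediction sets are studied by Solari and Djordjilović (2022) and Gasparin and Ramdas (2024). The unanimous vote is the "unadjusted union" of the former paper, where it receives only the guarantee of a single split.

Cross-validation does not answer the question either. The assumption-free high-probability bound for CV+ depends on the size of one fold, and the jackknife+ has no such bound without stability (Bian and Barber, 2023; Liang and Barber, 2023). Markov's inequality applied to the marginal bound for the jackknife+ (Barber et al., 2021) needs a sample of order $1/(\alpha\delta)$. To our knowledge, no assumption-free bound for multiple splits decays exponentially in the total sample size once the left-out size is fixed as a small fraction of it, at a rate beyond that of one split.

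In this work, we show that the unanimous vote has such bounds. With $n$ class 0 observations, training proportion $\tau$ and $M$ random splits, its worst-case violation rate for small $\alpha$ is
$$
\max_{0\le s\le1}M^{-s}\exp\{-n\alpha(1-\tau)^s\},
$$
up to a factor of order $n\alpha$. For $M=1$ this is the usual rate. For large $M$ it is $e^{-n\alpha}$, as if every observation had been left out. The vote multiplies the type II error by at most $M$, and we show that a price of this size is unavoidable for any classifier. As $n/n_*$ decreases to 1, the optimal price is $\delta^{\log(1-\tau)+o(1)}$.

Section 2 sets up the problem. Section 3 constructs the classifiers and proves type I error control. Section 4 contains the optimality results, Section 5 evaluates the bounds, and Section 6 lists what remains open. The longer proofs are in the appendix.

## 2. Notations and model setup

Let $P_0$ and $P_1$ be the class distributions on $\mathbb R^d$. A classifier $\phi$ has type I error $R_0(\phi)=P_0(\phi=1)$ and type II error $R_1(\phi)=P_1(\phi=0)$. We observe an i.i.d. sample $X_1,\dots,X_n$ from $P_0$ and an independent i.i.d. sample $\mathcal S_1$ from $P_1$. The *violation rate* of a data-dependent classifier $\hat\phi$ is $\mathbb P\{R_0(\hat\phi)>\alpha\}$, where $\mathbb P$ includes any internal randomization. We call $\hat\phi$ *valid* if its violation rate is at most $\delta$ for all $P_0$ and $P_1$.

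A *base algorithm* is any measurable map from $m$ class 0 observations, $\mathcal S_1$ and a random seed to a real-valued scoring function. Each fit uses an independent seed. We assume neither stability, nor symmetry, nor continuity of the scores.

Write $[n]=\{1,\dots,n\}$ and $\ell=n-m\ge1$. For a left-out set $I\subset[n]$ of size $\ell$, let $f_I$ be the scoring function trained on $(X_i)_{i\notin I}$, taken in index order. Set
$$
\hat\phi_I(x)=\mathbb 1\Big\{f_I(x)>\max_{i\in I}f_I(X_i)\Big\}.
$$
When $\ell=n_*$, this is the umbrella classifier. We denote its expected type II error in that case by $\beta=\beta(P_0,P_1)$. Thus $\beta$ is the benchmark obtained from $m+n_*$ class 0 observations.

Throughout, $\lambda=\log(1/\delta)$, $\omega=\alpha/(1-\alpha)$, and $\Phi$ is the standard normal distribution function.

## 3. Constructing unanimous NP classifiers

Given left-out sets $I_1,\dots,I_M$ chosen independently of the data, the *unanimous classifier* is
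$$
\hat\phi(x)=\prod_{b=1}^M\hat\phi_{I_b}(x).
$$
A smaller left-out set gives a stochastically lower threshold. The union bound therefore yields
$$
\mathbb E R_1(\hat\phi)\le M\beta\qquad\text{whenever }\ell\le n_*. \tag{1}
$$
We now bound the violation rate for two ways of choosing the splits.

### 3.1 Random splits

**Theorem 1.** *Let $I_1,\dots,I_M$ be independent uniform $\ell$-subsets of $[n]$. For $1\le k\le\ell$, put $a_k=\binom{\ell}{k}\big/\binom{n+k}{k}$. For every base algorithm and all $P_0,P_1$,*
$$
\alpha^k\,\mathbb P\{R_0(\hat\phi)>\alpha\}\le\mathbb E\big[R_0(\hat\phi)^k\big]\le\frac{1}{\binom{n+k}{k}\{1-(1-a_k)^M\}} .
$$

The number $1/\binom{n+k}{k}$ is the $k$-th moment of the type I error of a fixed continuous score thresholded on all $n$ observations. So for large $M$, the first $\ell$ moments obey the bounds that would hold if nothing had been used for training.

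Computing moments with $k$ extra observations is a standard device (e.g., Campi and Garatti, 2008). The partial sum constraint (2) below is of the type studied by Border (1991). The final geometric series parallels the two-player agreement bound of Bavarian et al. (2020).

*Proof.* The first inequality is Markov's. For the second, let $N=n+k$, extend the class 0 sample to $X_1,\dots,X_N$, and condition on it and on $\mathcal S_1$.

Draw a uniform $(\ell+k)$-subset $H$ of $[N]$ and train a score $f$ on the $m$ observations outside $H$. Say that a $k$-set $J$ *wins* if $J\subset H$ and $f(X_j)>f(X_i)$ for all $j\in J$ and $i\in H\setminus J$. At most one $k$-set wins. Define
$$
p=\mathbb P(J\subset H)=\binom{\ell+k}{k}\Big/\binom Nk,\qquad q_J=\mathbb P(J\text{ wins}\mid J\subset H).
$$
Given $J\subset H$, the set $H\setminus J$ is a uniform left-out set for the sample $(X_i)_{i\notin J}$. Hence $q_J^M$ is the conditional probability that the unanimous classifier built from that sample assigns every $X_j$, $j\in J$, to class 1. Averaging over the data gives $\mathbb Eq_J^M=\mathbb E[R_0(\hat\phi)^k]$ for each of the $\binom Nk$ sets $J$. It therefore suffices to show that
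$$
\sum_Jq_J^M\le\frac1{1-(1-a_k)^M}.
$$

List the $k$-sets as $J_1,J_2,\dots$ so that the values $q_j=q_{J_j}$ are nonincreasing. Let $u_i$ be the probability that $H$ contains one of $J_1,\dots,J_i$, with $u_0=0$. The winning events are disjoint, so
$$
p\,(q_1+\dots+q_i)\le u_i. \tag{2}
$$

To bound $u_i$, let $H^\circ$ be a uniform $\ell$-subset of $H$. It is uniform among the $\ell$-subsets of $[N]$. A given $k$-subset of $H$ lies in $H^\circ$ with probability $\rho=\binom\ell k/\binom{\ell+k}k$. Thus $H^\circ$ contains one of $J_1,\dots,J_{i-1}$ with probability at least $\rho u_{i-1}$.

Now enlarge $H^\circ\setminus J_i$ to size $\ell$ with uniformly chosen indices outside $J_i$, and add $J_i$. The result contains $H^\circ$ and has the law of $H$ given $J_i\subset H$. Hence, given $J_i\subset H$, the set $H$ contains one of $J_1,\dots,J_{i-1}$ with probability at least $\rho u_{i-1}$. Since $p\rho=a_k$,
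$$
u_i\le u_{i-1}+p(1-\rho u_{i-1})=(1-a_k)u_{i-1}+p .
$$

Put $y_j=(1-a_k)^{j-1}$. Induction and (2) give $\sum_{j\le i}q_j\le\sum_{j\le i}y_j$ for every $i$. By convexity,
$$
\sum_j(y_j^M-q_j^M)\ge M\sum_jq_j^{M-1}(y_j-q_j).
$$
The right side is nonnegative by summation by parts, because $q_j^{M-1}$ is nonnegative and nonincreasing. Finally, $\sum_jy_j^M\le1/\{1-(1-a_k)^M\}$. ∎

### 3.2 Designed splits

Markov's inequality loses a polynomial factor, which matters when $n$ is very close to $n_*$. The next result avoids this loss. Its comparison of disjoint events is related to the analysis of stable compression schemes (Bousquet et al., 2020), but the base algorithm here is arbitrary.

**Theorem 2.** *Let $\mathcal I=\{I_1,\dots,I_M\}$ be nonrandom. Let $\mathcal J$ be a nonempty family of subsets of $[n]$ such that, for all $J,J'\in\mathcal J$, the union $J\cup J'$ lies in some member of $\mathcal I$. For every base algorithm and all $P_0,P_1$,*
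$$
\mathbb P\{R_0(\hat\phi)>\alpha\}\le\Big(\sum_{J\in\mathcal J}\omega^{|J|}\Big)^{-1}.
$$
*In particular, if every set of at most $2r$ indices lies in some left-out set, then*
$$
\mathbb P\{R_0(\hat\phi)>\alpha\}\le\Big(\sum_{j=0}^r\binom nj\omega^j\Big)^{-1}=\frac{(1-\alpha)^n}{\mathbb P\{\mathrm{Bin}(n,\alpha)\le r\}} . \tag{3}
$$

For a single split, taking all subsets of $I_1$ as $\mathcal J$ recovers the umbrella bound $(1-\alpha)^\ell$.

*Proof.* Condition on $\mathcal S_1$ and the seeds. For $J\in\mathcal J\cup\{\emptyset\}$, define
$$
D_J=\{x: f_I(x)>f_I(X_i)\text{ for all }I\in\mathcal I\text{ with }I\supset J\text{ and all }i\in I\setminus J\},
$$
and let $A_J$ be the event $P_0(D_J)>\alpha$. The set $D_J$ grows with $J$, and $A_\emptyset$ is the violation event. Fix some $I(J)\in\mathcal I$ containing $J$, write $f=f_{I(J)}$, and put
$$
G_J=\big\{y\in D_J:P_0\big(D_J\cap\{f>f(y)\}\big)\le\alpha\big\}.
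$$
Neither $D_J$ nor $G_J$ depends on $(X_j)_{j\in J}$.

On $A_J$ we have $P_0(G_J)\ge\alpha$. Indeed, let $t_0$ be the smallest $t$ with $P_0(D_J\cap\{f>t\})\le\alpha$. Then $G_J=D_J\cap\{f\ge t_0\}$, and letting $t\uparrow t_0$ proves the claim.

Next, if $j\in J$ and $J'\subset J\setminus\{j\}$, then $D_{J'}\subset D_J\cap\{f>f(X_j)\}$. Consequently,
$$
X_j\in G_J\ \Longrightarrow\ A_{J'}\text{ fails}. \tag{4}
$$
Taking $J'=\emptyset$ shows that $A_\emptyset\subset A_J\cap\{X_j\notin G_J\text{ for all }j\in J\}$. Hence $\mathbb P(A_\emptyset)\le(1-\alpha)^{|J|}\mathbb P(A_J)$. The event $E_J=A_J\cap\{X_j\in G_J\text{ for all }j\in J\}$ therefore satisfies
$$
\mathbb P(E_J)\ge\alpha^{|J|}\mathbb P(A_J)\ge\omega^{|J|}\mathbb P(A_\emptyset).
$$

It remains to show that the events $E_J$, $J\in\mathcal J$, are disjoint. If $J'\subsetneq J$, this follows from (4). If neither set contains the other, pick $j\in J\setminus J'$, $j'\in J'\setminus J$ and $I\in\mathcal I$ containing $J\cup J'$. Then $E_J$ implies $f_I(X_j)>f_I(X_{j'})$, while $E_{J'}$ implies the reverse. Summing over $\mathcal J$ completes the proof. ∎

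### 3.3 The resulting sample size requirement

**Corollary 3.** *For every $\delta\in(0,1)$ and $\gamma>0$ there are constants $M$ and $\alpha_0>0$ with the following property. If $\alpha\le\alpha_0$ and*
$$
n\ge(1+\gamma)\max(m,n_*),
$$
*then every base algorithm with training size $m$ yields a valid classifier that uses at most $M$ fits and satisfies $\mathbb ER_1\le M\beta$ for all $P_0,P_1$.*

*Proof.* If $n\ge m+n_*$, use the umbrella classifier. Otherwise $\gamma n/(1+\gamma)\le\ell<n_*$.

For small $\alpha$ we have $n\alpha\ge(1+\gamma/2)\lambda$. Choose $r\ge1$ with $\sum_{j\le r}\{(1+\gamma/2)\lambda\}^j/j!>1/\delta$. Since $\binom nj\omega^j\ge(1-r/n)^j(n\alpha)^j/j!$ for $j\le r$, the bound (3) is at most $\delta$ for small $\alpha$.

Divide $[n]$ into $K=\lceil4r(1+\gamma)/\gamma\rceil$ folds of size at most $2n/K$. Any $2r$ folds contain at most $\ell$ indices together. Enlarge each such union to a left-out set of size $\ell$. Theorem 2 and (1) apply with $M=\binom K{2r}$. ∎

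## 4. Theoretical analysis

### 4.1 The worst-case violation rate

Let $V$ be the supremum of the violation rate of the unanimous classifier over all dimensions, base algorithms and distributions. The lower bound below uses the MinHash rule of Broder (1997) as the base algorithm.

**Proposition 4.** *For any left-out sets $I_1,\dots,I_M$, let $\mathcal K$ be the family of all sets contained in at least one of them. For every $s\in[0,1]$,*
$$
V\ge\Big(\sum_{J\in\mathcal K}\omega^{|J|}\Big)^{-1}\ge M^{-s}\big\{1+\omega(\ell/n)^s\big\}^{-n}.
$$
*The last expression is also a lower bound on $V$ for random left-out sets.*

*Proof.* Let $P_0$ have $d$ independent Bernoulli$(\alpha')$ coordinates, with $\alpha'>\alpha$. The base algorithm finds the first coordinate that vanishes on all class 0 training observations and uses it as the score. If there is none, it returns the zero score.

Let $B_j$ be the set of observations whose $j$-th coordinate is 1, and let $j^*$ be the first $j$ with $B_j\in\mathcal K$. If $B_{j^*}=\emptyset$, every split selects coordinate $j^*$ and threshold 0, so $R_0(\hat\phi)=\alpha'>\alpha$. As $d\to\infty$, the probability of this event tends to $\mathbb P(B_1=\emptyset)/\mathbb P(B_1\in\mathcal K)$. Letting $\alpha'\downarrow\alpha$ gives the first inequality.

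The number of $k$-sets in $\mathcal K$ is at most
$$
\binom nk\min\{1,M(\ell/n)^k\}\le\binom nkM^s(\ell/n)^{sk},
$$
which gives the second. The construction does not depend on the left-out sets, so we may average over them. ∎

Let $r_*$ be the least $r$ for which (3) is at most $\delta$, and suppose $2r_*<n$. Theorem 2 and Proposition 4 show that the smallest left-out size permitting a valid unanimous vote lies between $r_*$ and $2r_*$. When $n\ge(1+\gamma)n_*$, this size stays bounded as $\alpha\to0$, whereas $n_*$ grows like $1/\alpha$.

**Theorem 5.** *Fix $M$, and let $\alpha\to0$ with $n\alpha\to\Lambda\in(0,\infty)$ and $m/n\to\tau\in(0,1)$. Put $\varepsilon=1-\tau$ and*
$$
v=\max_{0\le s\le1}M^{-s}\exp(-\Lambda\varepsilon^s).
$$
*For $M$ independent uniform splits,*
$$
v\le\liminf V\le\limsup V\le\frac{4(\Lambda+1)}{\varepsilon}\,v .
$$
*The lower bound holds for every other choice of $M$ splits as well.*

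*Proof.* The lower bound follows from Proposition 4. For the upper bound, use $1-(1-y)^M\ge\frac12\min(1,My)$ in Theorem 1. For each integer $k\ge0$ this gives
$$
\limsup V\le\frac{2\,k!}{\Lambda^k\min(1,M\varepsilon^k)},
$$
the case $k=0$ being trivial.

Let $s$ attain the maximum in $v$, and put $x=\Lambda\varepsilon^s$. The derivative of $s\log M+\Lambda\varepsilon^s$ at this point is $\log(M\varepsilon^x)$. It is nonnegative if $s=0$, nonpositive if $s=1$, and zero otherwise. In all cases $\min(1,M\varepsilon^x)=(M\varepsilon^x)^s$. Taking $k=\lfloor x\rfloor$, we get
$$
\Lambda^k\min(1,M\varepsilon^k)\ge\Lambda^kM^s\varepsilon^{sx}\ge\varepsilon M^sx^k .
$$
The term $x^k/k!$ is the largest in the series for $e^x$, and from index $\lfloor2x\rfloor$ on each term is at least twice the next. Hence $x^k/k!\ge e^x/(2x+2)$. Since $x\le\Lambda$, the result follows. ∎

### 4.2 The price in type II error

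Could a different method reuse the observations without the factor $M$ in (1)? Define the *price* $C^*=C^*(n,m,\alpha,\delta)$ as the infimum of the constants $C$ with the following property. For every dimension, class 1 sample size and base algorithm of training size $m$, some valid classifier based on $n$ class 0 observations satisfies
$$
\mathbb ER_1\le C\,\beta(P_0,P_1)\qquad\text{for all }P_0,P_1.
$$
This classifier is arbitrary. It need not be a vote, or even call the base algorithm.

We consider $n\approx\nu n_*$ and $m\approx\tau n$. The range $1<\nu<1/(1-\tau)$ corresponds to $n_*<n<m+n_*$.

**Theorem 6.** *Fix $\tau\in(0,1)$, $\varepsilon=1-\tau$ and $\nu\in(1,1/\varepsilon)$. Let $n=\lceil\nu\lambda/\alpha\rceil$, $m=\lfloor\tau n\rfloor$, and*
$$
g(s)=\frac{1-\nu\varepsilon^s}{s}.
$$
*Then*
$$
\max_{s\in(0,1/2]\cup\{1\}}g(s)\le\liminf_{\delta\to0}\liminf_{\alpha\to0}\frac{\log C^*}{\lambda}\le\limsup_{\delta\to0}\limsup_{\alpha\to0}\frac{\log C^*}{\lambda}\le\max_{s\in(0,1]}g(s).
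$$
*The upper bound is achieved by the unanimous vote over random splits. With $h(s)=\varepsilon^s\{1+s\log(1/\varepsilon)\}$, the two bounds coincide when $\nu\le1/h(1/2)$ and when $\nu\ge1/h(1)$.*

The proof is in Appendix A.1. We note three consequences.

1. **Near the minimum sample size.** As $\nu\downarrow1$, both bounds tend to $\log\{1/(1-\tau)\}$. Training on a proportion $\tau$ of a nearly minimal sample thus costs a factor $\delta^{\log(1-\tau)+o(1)}$, and no valid method pays less.

2. **Near the sum.** For $\nu\ge1/h(1)$ the exponent is $1-\nu\varepsilon$, so the price is about $\exp\{\alpha(m+n_*-n)\}$. Each $1/\alpha$ observations saved cost a factor $e$.

3. **Majority votes.** For $\ell\le n_*$, a majority vote has $\mathbb ER_1\le2\beta$ by Markov's inequality. Lemma 8 in the appendix, with $s=1$, then shows that it can be valid for all base algorithms only if $\ell\alpha\ge\log(1/\delta)-O(1)$, whatever the number of splits. So the majority vote leaves the leading term of the left-out requirement unchanged.

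For $\tau=1/2$, the exponent is exact when $1<\nu\le1.05$ and when $1.19\le\nu<2$. In between, the two bounds differ by less than $0.02$.

### 4.3 The LDA model

Because $M$ in Corollary 3 does not depend on $\alpha$, the price is harmless whenever $\beta\to0$. We make this precise under the LDA model $P_j=\mathcal N(\mu^j,\Sigma)$. We take $\mu^1$ and $\Sigma$ as known, which represents an unlimited class 1 sample.

Fix $\delta$, $a>1$ and $b>0$. Let $\alpha\to0$, write $z=\Phi^{-1}(1-\alpha)$, and suppose that $d/(n_*z^2)\to b$. Call a classifier *consistent* if $\mathbb ER_1\to0$ uniformly over all $\mu^0$ with
$$
(\mu^1-\mu^0)^\top\Sigma^{-1}(\mu^1-\mu^0)\ge az^2 .
$$
Validity is still required for every $P_0$, Gaussian or not.

**Theorem 7.** *Let $\kappa=b/\{a(a-1)\}$ and $n/n_*\to\nu\in(0,\infty)$.*

1. *If $\nu>\max(1,\kappa)$, a unanimous vote of the scores $(\mu^1-\hat\mu^0)^\top\Sigma^{-1}x$, where $\hat\mu^0$ is the training mean, is valid and consistent.*
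2. *If $\nu<\max(1,\kappa)$, no valid classifier is consistent.*
3. *If $\nu<1+\kappa$, no single-split umbrella classifier is consistent, whatever its base algorithm, split proportion and admissible order statistic.*

The proof is in Appendix A.2. When $\kappa=1$, the vote needs half as many class 0 observations as the best single split.

## 5. Numerical illustration

The table evaluates Theorems 1 and 2. The column "single split" gives the largest training size that the umbrella algorithm allows, namely $n-n_*$.

| $\alpha=\delta$ | $n$ | $m$, single split | $m$, unanimous | Splits | Violation bound |
|---|---|---|---|---|---|
| 0.10 | 31 | 9 | 27 | all; (3) with $r=2$ | 0.0982 |
| 0.05 | 59 | 0 | 47 | all; (3) with $r=6$ | 0.0499 |
| 0.05 | 100 | 41 | 70 | 110 random; Theorem 1 with $k=3$ | 0.0491 |

The first row is the lung cancer example. In the second row $n$ equals $n_*$ exactly. These figures concern validity only. We have not run simulations, and the first two rows require very many fits. At such sample sizes, the conservativeness of the vote may outweigh the benefit of a larger training set.

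## 6. Discussion

The minimum sample size of the umbrella algorithm is a requirement on the total class 0 sample, and the observations that meet it can also be used for training. The cost of this reuse is a factor in the type II error, which the unanimous vote makes essentially as small as possible.

Two questions remain open. First, for $1/h(1/2)<\nu<1/h(1)$ we know the exponent of the number of splits that the vote needs, by Theorem 5, but not whether another method has a slightly smaller price. Second, we treated only the largest order statistic, which is the relevant threshold near the minimum sample size. Lower order statistics would be useful when $n\gg n_*$.

## Appendix A. Proofs

### A.1 Proof of Theorem 6

The lower bound rests on the next lemma. Its proof compares Poisson frequency counts, as in lower bounds for support size estimation (e.g., Wu and Yang, 2019).

**Lemma 8.** *Fix $\delta\le1/10$, and let $\alpha\to0$ with $n\alpha\to\Lambda\in(0,\infty)$ and $m/n\to\tau=1-\varepsilon\in(0,1)$. For every $s\in(0,1/2]\cup\{1\}$,*
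$$
\liminf C^*\ge\tfrac12\big\{160\,\delta\exp(\Lambda\varepsilon^s)\big\}^{-1/s}.
$$

*Proof.* Let $P_1$ be uniform on $[0,1]$. The base algorithm gives score 0 to its class 0 training points and score 1 to all other points. Suppose $P_0$ has finite support. If every atom appears in training, the umbrella classifier has type II error 0. Hence
$$
\beta\le\sum_{\text{atoms }y}\big(1-P_0\{y\}\big)^m. \tag{5}
$$

*Two priors on $P_0$.* Let $L\ge0$ and $c>0$ be constants chosen below, and put $K=10\delta e^\Lambda$. Under the prior $\Pi$, there are Poisson$(L)$ atoms of mass $c/n$. Under $\Pi'$, there are in addition Poisson$(K)$ *light* atoms of mass $\alpha+\alpha^2$. All locations are i.i.d. uniform on $[0,1]$, and the remaining mass sits at 0. If the random atoms have total mass above $1/2$, we put all the mass at 0 instead. This event has vanishing probability.

Let $N_j$ be the number of nonzero atoms observed exactly $j$ times, and write $\mathbf N=(N_j)_{j\ge1}$. Let $U$ be the event that some light atom is unobserved. Given $(\mathbf N,U)$, the observed nonzero values are i.i.d. uniform and are arranged in uniformly random order. So for any classifier $\hat\phi$, the conditional expected power is a function $\pi(\mathbf N)\in[0,1]$, and it is the same function under both priors.

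Put
$$
y_j=Le^{-c}c^j/j!,\qquad w_j=10\delta\,\Lambda^j/j!.
$$
Given the numbers of atoms, their multinomial counts converge to independent Poisson variables. By the marking theorem, the $N_j$ are in the limit independent Poisson variables, with means $y_j$ under $\Pi$ and $y_j+w_j$ under $\Pi'$. Under $\Pi'$, the event $U$ is in the limit independent of $\mathbf N$, with probability $1-e^{-10\delta}\ge5\delta$. The state space is countable, so these limits hold in total variation.

*Validity limits the power under $\Pi'$.* On $U$, the location of the first unobserved light atom is uniform and independent of everything the classifier sees. Given $(\mathbf N,U)$, it is assigned to class 1 with probability $\pi(\mathbf N)$, and then $R_0>\alpha$. A valid classifier therefore has $\mathbb E_{\Pi'}[\mathbb 1_U\pi(\mathbf N)]\le\delta$, and so
$$
\limsup\mathbb E_{\Pi'}\pi(\mathbf N)\le1/5. \tag{6}
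$$

*The case $s=1$.* Take $L=0$. By (6), the average type II error under $\Pi'$ is at least $4/5-o(1)$. By (5),
$$
\limsup\mathbb E_{\Pi'}\beta\le Ke^{-\tau\Lambda}=10\delta e^{\varepsilon\Lambda}.
$$
Taking the ratio proves the claim.

*The case $s\le1/2$.* Put $\theta=s/(1-s)\in(0,1]$, $c=\Lambda\varepsilon^{s-1}$ and $x=\Lambda\varepsilon^s$. Then $\Lambda^{1+\theta}c^{-\theta}=\varepsilon c=x$.

The Hellinger affinity of the two limiting laws of $\mathbf N$ is $e^{-S/2}$, where $S=\sum_{j\ge1}(\sqrt{y_j+w_j}-\sqrt{y_j})^2$. Their total variation distance is thus at most $\sqrt S$. Moreover,
$$
S\le\sum_{j\ge0}\min\Big(w_j,\frac{w_j^2}{y_j}\Big)\le\sum_{j\ge0}w_j^{1+\theta}y_j^{-\theta}=(10\delta)^{1+\theta}(Le^{-c})^{-\theta}e^x .
$$
Choose $L$ so that the right side equals $1/16$. Then (6) gives $\limsup\mathbb E_\Pi\pi(\mathbf N)\le1/5+1/4$. The average type II error under $\Pi$ is therefore at least $1/2$ for small $\alpha$. On the other hand, (5) gives
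$$
\limsup\mathbb E_\Pi\beta\le Le^{-\tau c}=Le^{-c}e^{x}=16^{1/\theta}(10\delta e^x)^{1/s}\le(160\,\delta e^x)^{1/s}.
$$
Taking the ratio completes the proof. ∎

*Proof of Theorem 6.* Lemma 8 with $\Lambda=\nu\lambda$ gives the lower bound.

For the upper bound, let $G=\max_{s\in(0,1]}g(s)$, which is positive because $g(1)>0$. Fix $\gamma>0$ and take $M=\lceil\delta^{-(G+\gamma)}\rceil$. The continuous function $s(G+\gamma)+\nu\varepsilon^s-1$ equals $\nu-1>0$ at $s=0$ and is at least $s\gamma$ for $s>0$. Its minimum $c_0$ over $[0,1]$ is therefore positive, and it does not depend on $\delta$. By Theorem 5,
$$
\limsup_{\alpha\to0}V\le4(\nu\lambda+1)\,\delta^{1+c_0}/\varepsilon,
$$
which is less than $\delta$ for small $\delta$. Since $\nu\varepsilon<1$, we have $\ell\le n_*$ for small $\alpha$, and (1) gives $C^*\le M$. Now let $\gamma\downarrow0$.

Finally, $g'(s)=\{\nu h(s)-1\}/s^2$, and $h$ decreases strictly from $h(0)=1$. So the maximizer of $g$ lies in $(0,1/2]$ if $\nu h(1/2)\le1$, and it equals 1 if $\nu h(1)\ge1$. ∎

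### A.2 Proof of Theorem 7

After an affine transformation, we may assume $\Sigma=I_d$ and $\mu^1=0$. Write $\mu=\mu^0$ and $P_\mu=\mathcal N(\mu,I_d)$. We use two standard facts.

- **(F1)** For a set $D$ that is neither null nor conull, the map $\mu\mapsto\Phi^{-1}\{\mathcal N(\mu,\sigma^2I_d)(D)\}$ is $(1/\sigma)$-Lipschitz. This follows from the Neyman-Pearson lemma; see also Salman et al. (2019).
- **(F2)** If $\psi$ is 1-Lipschitz, $Z\sim\mathcal N(\tilde\mu,\sigma^2I_d)$ and $\mathbb P\{\psi(Z)\le t\}\ge c$, then $\mathbb P\{\psi(Z)\le t+1\}\ge\Phi\{\Phi^{-1}(c)+1/\sigma\}$. This is the Gaussian isoperimetric inequality (Borell, 1975).

**Lemma 9.** *Let $m/n_*\to\kappa'\in(0,\kappa)$ and $c>0$. For small $\alpha$, no set $D$ built from $m$ class 0 observations and independent randomization satisfies*
$$
\mathbb P\{P_\mu(D)\le\alpha,\ P_1(D)\ge1/2\}\ge c\qquad\text{for all }\|\mu\|^2\ge az^2 .
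$$

*Proof.* Suppose that such a set exists along a sequence $\alpha\to0$. Since $\kappa'<\kappa$, we can choose $a'>a$ and $\eta<1$ with $a'^2/(a'+b/\kappa')<\eta^2$.

Give $\mu$ the prior $\mathcal N(0,\sigma^2I_d)$ with $\sigma^2=a'z^2/d$. Then $\|\mu\|^2\ge az^2$ with probability tending to 1. The posterior is $\mathcal N(\tilde\mu,tI_d)$ with $t=1/(m+\sigma^{-2})\le1/m$. Marginally, $\tilde\mu\sim\mathcal N(0,(\sigma^2-t)I_d)$, and
$$
d(\sigma^2-t)=\frac{(a'z^2)^2}{a'z^2+d/m}=(1+o(1))\frac{a'^2z^2}{a'+b/\kappa'} .
$$
Hence $\|\tilde\mu\|\le\eta z$ with probability tending to 1. For small $\alpha$ there is therefore a realization with $P_1(D)\ge1/2$ and $\|\tilde\mu\|\le\eta z$, for which $P_\mu(D)\le\alpha$ has posterior probability at least $c/2$. Fix this realization and let $Q=\mathcal N(\tilde\mu,(1+t)I_d)$ be the posterior predictive distribution.

Apply (F2) to $\psi(\mu)=\Phi^{-1}\{P_\mu(D)\}$, which is 1-Lipschitz by (F1). Since $t^{-1/2}\ge\sqrt m$ and $\sqrt m/z\to\infty$, the posterior probability that $\psi>1-z$ is at most $\alpha$ for small $\alpha$. Thus
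$$
Q(D)\le\Phi(1-z)+\alpha\le2\Phi(1-z).
$$
On the other hand, the Kullback-Leibler divergence of $\mathcal N(0,(1+t)I_d)$ from $P_1$ is at most $dt^2/4\to0$. By Pinsker's inequality, the former distribution eventually gives $D$ mass at least $1/4$. Then (F1) yields
$$
Q(D)\ge\Phi\{\Phi^{-1}(1/4)-\eta z\}.
$$
The last two displays are incompatible as $z\to\infty$. ∎

*Proof of Theorem 7.* *Part 1.* Take $\kappa'\in(\kappa,\nu)$ and $m=\lfloor\kappa'n_*\rfloor$. By Corollary 3, it suffices to show that $\beta\to0$ uniformly.

The score is a positive multiple of $-u^\top x$, where $u=\hat\mu^0/\|\hat\mu^0\|$ and $\hat\mu^0\sim\mathcal N(\mu,I_d/m)$. Uniformly over $\|\mu\|^2\ge az^2$,
$$
u^\top\mu=(1+o_P(1))\frac{\|\mu\|^2}{\sqrt{\|\mu\|^2+d/m}}\ge(1+o_P(1))\frac{az}{\sqrt{a+b/\kappa'}} .
$$
The coefficient of $z$ exceeds 1 because $\kappa'>\kappa$. The threshold is $-u^\top\mu$ plus the maximum of $n_*$ independent standard normal variables, and this maximum is $(1+o_P(1))z$. So the threshold tends to $-\infty$ in probability. Class 1 scores are standard normal, and hence $\beta\to0$.

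*Part 2.* Consider a valid and consistent classifier. If $\nu<\kappa$, its class 1 region contradicts Lemma 9 with $m=n$ and $c=(1-\delta)/2$.

If $\nu<1$, fix $\rho\in(1,1/\nu)$ and an admissible $\mu$, and take $P_0=(1-\rho\alpha)P_\mu+\rho\alpha P_1$. The entire class 0 sample comes from the first component with probability $(1-\rho\alpha)^n\to\delta^{\rho\nu}>\delta$. Given this event, consistency implies that $R_0\ge\rho\alpha(1-R_1)>\alpha$ with probability tending to 1. This contradicts validity.

*Part 3.* The umbrella algorithm leaves out at least $n_*$ observations. Its score $f$ is therefore trained on at most $\kappa'n_*$ observations, for some $\kappa'\in(0,\kappa)$.

Let $t_0$ be the largest $t$ with $P_1(f\ge t)\ge1/2$, and set $D=\{f\ge t_0\}$. This set depends on the training observations only. Whenever the umbrella classifier has $R_1<1/2$, its threshold lies below $t_0$, so its class 1 region contains $D$. Validity and consistency would then give $\mathbb P\{P_\mu(D)\le\alpha\}\ge1-\delta-o(1)$ uniformly, contradicting Lemma 9. ∎
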